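# Tolerant Testing of Linear Juntas with Polylogarithmic Dependence on Surface Area

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tasks such as model compression raise the question of how well a black-box classifier on $\mathbb R^n$ can be approximated using only $k$ linear features. De, Mossel and Neeman showed that the distance to linear $k$-juntas of Gaussian surface area at most $s$ can be estimated within $\varepsilon$ from $k^{\mathrm{poly}(s/\varepsilon)}$ queries. They suggested that the dependence on $s$ should be polynomial. We prove that it is polylogarithmic: $(\log s)^{\mathrm{poly}(k/\varepsilon)}$ adaptive queries suffice, independently of $n$, for an arbitrary classifier and with no slack in $s$. A lower bound of $\Omega(\log s)$ is known. The main structural result is that restriction to a random subspace of dimension $\mathrm{poly}(k,1/\varepsilon,\log s)$ preserves the distance.

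## 1 INTRODUCTION AND MOTIVATION

A *linear $k$-junta* is a classifier that depends on its input only through $k$ linear forms. De, Mossel and Neeman (2019) showed that this property is testable under the Gaussian distribution with a number of queries independent of the dimension. A regularity condition is unavoidable, and they used a bound $s$ on the Gaussian surface area.

A trained model is rarely an exact junta, so the more useful task is to estimate its distance to the class. This is equivalent to *fully tolerant testing*. The tolerant tester of De, Mossel and Neeman (2021, Theorem 1.2) is exponential in $s$, and they remark that a polynomial dependence is presumably achievable. Their theorem is still the one invoked in recent work (Nadimpalli, 2026). The known lower bound for adaptive testers is $\Omega(\log s)$, which leaves a doubly exponential gap.

Three obstacles stand in the way of a polylogarithmic bound. The best subspace may have to be located to accuracy about $1/s$, although we cannot afford to learn even one vector in $\mathbb R^n$. Many subspaces may compete. Finally, the function on the subspace is too complex to learn.

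Our contributions are as follows.

- We estimate the distance with $(\log s)^{\mathrm{poly}(k/\varepsilon)}$ queries (Theorem 4.8 and Table 1).
- We prove that a random restriction of polylogarithmic dimension creates no spurious correlation with juntas (Lemma 4.2).
- We deduce a non-adaptive tolerant tester that is polynomial in $s$ for fixed $k$ (Corollary 4.9).

| | Tolerant | Adaptive | Queries |
|---|---|---|---|
| De et al. (2019) | no | no | $\mathrm{poly}(ks/\varepsilon)$ |
| De et al. (2021) | yes | no | $k^{\mathrm{poly}(s/\varepsilon)}$ |
| Corollary 4.9 | yes | no | $s^{O(k)}$ |
| Theorem 4.8 | yes | yes | $(\log s)^{\mathrm{poly}(k/\varepsilon)}$ |

*Table 1. Bounds for $s\ge\mathrm{poly}(k/\varepsilon)$. For $k=1$ and a small constant $\varepsilon$, non-adaptive testers need $s^{\Omega(1)}$ queries and adaptive testers need $\Omega(\log s)$ (De et al., 2019; 2021).*

**Related works.** De et al. (2021) and Diakonikolas et al. (2024) find relevant directions from gradients of an isotropically smoothed function, at a cost polynomial in the inverse smoothing scale. We adapt the noise covariance to the function. Our balancing step is modelled on radial isotropic position (Forster, 2002), which Hardt and Moitra (2013) connected to robust subspace recovery. The matrix being balanced resembles the normalized influences of Iyer, Tal and Whitmeyer (2021).

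Our subspace search follows the extend-and-prune pattern of Goldreich and Levin (1989). Estimating a distance from a few random cells follows Blum and Hu (2018), who treated unions of intervals. The restriction lemma is analogous to sampling theorems for dense constraint problems (Alon et al., 2003). Its proof uses infinitesimal rotations, as in Stein's method (Chatterjee and Meckes, 2008).

## 2 PROBLEM SETUP & ANISOTROPIC NOISE

Write $\gamma$ for the standard Gaussian measure or density, and $\langle F,g\rangle=\mathbb E_\gamma[Fg]$. We query a Borel function $f:\mathbb R^n\to\{\pm1\}$, where $n\ge k$. Until Theorem 4.8, $\varepsilon$ is below a small absolute constant and $s\ge(k/\varepsilon)^3$. Put $\Lambda=\log s$ and $L=s/\varepsilon$.

**Definition 2.1.** A function is *$k$-index* if it equals $g_0(Ax)$, where $A$ has at most $k$ rows and these are orthonormal. We call $g_0$ its *link*. The surface area of a Boolean function with positive set $K$ is $\liminf_{r\to0}\gamma(K_r\setminus K)/r$, where $K_r$ is the $r$-neighbourhood of $K$. Let $\mathrm{dist}_{k,s}(f)$ be the infimum of $\Pr_\gamma[f\ne g]$ over Boolean $k$-index functions $g$ of surface area at most $s$.

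**Definition 2.2.** Let $\mathcal V(g)=\mathbb E_\gamma|\nabla g|$. In any dimension, $\mathcal J$ is the class of Lipschitz $k$-index functions with $|g|\le1$ and $\mathcal V(g)\le2s$. Set $\rho(F)=\sup_{g\in\mathcal J}\langle F,g\rangle$. A member of $\mathcal J$ is *compact* if its link is supported in the ball of radius $R=1+\sqrt{k/\varepsilon}$.

**Proposition 2.3.** $|\rho(f)-(1-2\,\mathrm{dist}_{k,s}(f))|=O(\varepsilon)$.

It therefore suffices to estimate $\rho(f)$. Full proofs of all statements are in Appendix B.

For $0\preceq S\preceq I$, define the self-adjoint operator
$$T_SF(x)=\mathbb E\,F\big(Sx+(I-S^2)^{1/2}\zeta\big).$$
Throughout, $\zeta$ is standard Gaussian. If $P_E$ is the projection onto a subspace $E$, then $F_E=T_{P_E}F$ is a conditional expectation, which we also view as a function on $E$. Write $T_\circ=T_{\cos(\varepsilon/s)I}$.

**Proposition 2.4.** Let $|F|\le1$.

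1. $T_S$ preserves $\mathcal J$. Hence $\rho(T_SF)\le\rho(F)$, and $\rho(F_E)$ is the same on $E$ as on the whole space.
2. $T_\circ F$ is smooth and $L$-Lipschitz, and $|\rho(T_\circ F)-\rho(F)|\le2\varepsilon$.
3. Replacing $2s$ by $2s(1+O(\varepsilon))$ in Definition 2.2 changes $\rho(F)$ by $O(\varepsilon)$.
4. Every member of $\mathcal J$ is within $O(\varepsilon)$ in $L^1(\gamma)$ of a compact member. For a compact member with link $g_0$, and $\|C-I\|=O(\varepsilon^2/k)$, we have $\mathbb E_{N(0,C)}|\nabla g_0|\le2s(1+O(\varepsilon))$.

Let $m=\lceil(k\Lambda/\varepsilon)^{C_0}\rceil$ for a large absolute constant $C_0$. Let $G\in\mathbb R^{n\times m}$ have independent $N(0,1/m)$ entries, and let $\mathbb S\subset\mathbb R^m$ be the sphere of radius $\sqrt m$. For each $z\in\mathbb S$, the point $Gz$ is standard Gaussian.

**Example 2.5.** Suppose $n\gg m$. Changing $f$ outside the shell $\big||x|-\sqrt n\big|\le\log n$ hardly changes its distance to any class. Yet for Gaussian $z$, the point $Gz$ usually lies outside this shell. Normalizing $z$ repairs this, but it distorts linear forms by about $m^{-1/2}$, which can far exceed $1/s$.

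We therefore normalize only in directions where the distortion is harmless.

**Definition 2.6.** Let $V\subset\mathbb R^m$ be a subspace. If $|P_Vz|^2\le\sqrt m$, put $\pi_V(z)=P_Vz+\lambda P_{V^\perp}z$, with $\lambda>0$ chosen so that $\pi_V(z)\in\mathbb S$. Otherwise $\pi_V(z)$ is a fixed point of $\mathbb S$.

**Definition 2.7.** For $0\preceq C\preceq I$, a *$C$-pair* is $X=X_0+C^{1/2}\zeta$, $X'=X_0+C^{1/2}\zeta'$, where $X_0\sim N(0,I-C)$, $\zeta$ and $\zeta'$ are independent. For smooth $F$, with $\delta=\varepsilon^4/L^2$, put
$$J(C)=\mathbb E[\nabla F(X)\nabla F(X')^\top],\qquad M(\Sigma)=\int_\delta^{1/2}\Sigma^{1/2}J(t\Sigma)\Sigma^{1/2}\,dt .$$

## 3 PROPOSED ALGORITHMS FOR TOLERANT TESTING

Every function queried below is an average of values of $f$. One query to $f$ thus gives an unbiased sample of it in $[-1,1]$. Matrix estimates are symmetric, and their errors are measured in operator norm.

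**Choosing how to normalize.** The first procedure repeatedly doubles the noise variance, except in the few directions to which $F=T_\circ f$ is sensitive.

> **Algorithm 1.** Set $T=\lceil2\log_2((L+k)/\varepsilon)\rceil$, $\eta_1=\varepsilon^2/(kT)$, $d_1=T/\eta_1$, $\tau_*=1/d_1$ and $\Sigma=I_m$. For $j=0,\dots,T-1$:
>
> 1. Put $\tau=2^{(j-T)/2}\tau_*$, $V=\mathrm{range}(I-\Sigma)$ and
> $$a(x)=\mathbb E_\zeta\Big[\zeta\,F\big(\sqrt{1-\tau^2}\,x+\tau G\pi_V(\Sigma^{1/2}\zeta)\big)\Big].$$
> 2. Estimate $\mathbb E_{x\sim\gamma}[aa^\top]$ within $\eta_1$. Let $\Pi$ project onto the eigenvectors of the estimate with eigenvalue above $2\eta_1$.
> 3. Subtract $\frac12\Sigma^{1/2}\Pi\Sigma^{1/2}$ from $\Sigma$.
>
> Return $V=\mathrm{range}(I-\Sigma)$.

**Balancing.** The second procedure finds a subspace whose dimension does not depend on $s$.

> **Algorithm 2.** The input is a function and a number $\eta>0$. Start with $\Sigma=I$ and repeat:
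>
> 1. Obtain $\hat M$ within $\eta$ of $M(\Sigma)$. Let $U$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue at most $1/2$.
> 2. If a unit vector $v$ has $v^\top\hat Mv\ge11\eta$, subtract $\frac12\Sigma^{1/2}vv^\top\Sigma^{1/2}$ from $\Sigma$.
> 3. Otherwise, if a unit vector $v\in U$ has $v^\top\hat Mv\le2\eta$, add $\Sigma^{1/2}vv^\top\Sigma^{1/2}$ to $\Sigma$.
> 4. If neither case applies, return $\Sigma$ and $U$.

**Listing subspaces.** For $\varphi:\mathbb R^D\to[-1,1]$, write $q_K=(\varphi\gamma)*N(0,K)$. We stretch $K$ in all directions and discard covariances whose effect duplicates that of another.

> **Algorithm 3.** Set $\delta_1=\varepsilon/(DL)$, $T'=\lceil2D\log_2(1/\delta_1)\rceil$, $\sigma^2=\varepsilon^2/(8kT')$, $\varepsilon_1=\varepsilon\sigma/(T'\sqrt D)$ and $\varepsilon_2=\varepsilon_1(4D/\varepsilon_1)^{-D/4}$. Level $0$ is $\{\delta_1^2I\}$. Build levels $1,\dots,T'$ as follows.
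>
> 1. For each $K$ in the previous level, form the children $K+aa^\top$. Here $a=K^{1/2}v$, the vector $v$ ranges over an $\varepsilon_1$-net of the unit sphere, and we require $|a|\le2\sigma$.
> 2. Estimate the Lebesgue $L^2$ distances between the children's functions $q_K$ within $\varepsilon_2$. Scan the children, keeping each one whose estimated distance to all those already kept exceeds $2\varepsilon_2$.
>
> Return all subspaces $(K^{1/2}Y)^\perp$, where $K$ is in any level and $Y$ ranges over an $\varepsilon_1$-net of $(D-k)$-dimensional subspaces.

> **Algorithm 4 (the estimator).**
>
> 1. Draw $G$ and obtain $V$ from Algorithm 1.
> 2. Put $h_0(z)=F(G\pi_V(z))$, $S_V=P_V+\cos(\varepsilon\tau_*/\sqrt k)P_{V^\perp}$ and $h=T_\circ T_{S_V}h_0$.
> 3. Run Algorithm 2 on $h$ with $\eta=\varepsilon^4/k$. Enlarge $U$ to dimension $D=\lceil k/\varepsilon^4\rceil$ and put $\varphi=h_U$.
> 4. Run Algorithm 3 on $\varphi$. For each listed subspace $W$, estimate $\rho(\varphi_W)$ using Lemma 4.7.
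> 5. Return $(1-\hat\rho)/2$, where $\hat\rho$ is the largest estimate.

Each procedure is aborted if it exceeds the query bound proved for it below.

## 4 THEORETICAL ANALYSIS

We show that $\rho$ changes by $O(\varepsilon)$ as the dimension falls from $n$ to $m$, then to $D$, and finally to $k$. Balancing comes first because the restriction lemma also uses it.

**Lemma 4.1.** Let $h=T_\circ h'$ on $\mathbb R^d$, with $|h'|\le1$. With probability $0.99$, Algorithm 2 stops after $O(\Lambda/\eta)$ updates and $\mathrm{poly}(d,\Lambda,1/\eta)$ queries, with
$$0\prec\Sigma\preceq I,\qquad M(\Sigma)\preceq12\eta I,\qquad\dim U\le1/\eta .$$
If $\eta=\varepsilon^4/k$, then also $|\rho(h_{U'})-\rho(h)|=O(\varepsilon)$ for every $U'\supseteq U$.

*Proof Sketch.* Each update lowers a potential of size $O(\Lambda)$. A junta can exploit only $k$ directions of $M$. See B.3.

In the next four lemmas, $F=T_\circ f$.

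**Lemma 4.2.** With probability $0.95$ over $G$, every $g\in\mathcal J$ on $\mathbb R^m$ satisfies $\mathbb E_{\mathbb S}[F(Gz)g(z)]\le\rho(F)+O(\varepsilon)$.

*Proof Sketch.* Up to a low-dimensional part, $F$ is an integral of terms $\mathcal Lu$, where $\mathcal L$ is a balanced diffusion generator. After restriction, each term is close to a sum of second derivatives along rotations that fix $g$. Such derivatives are orthogonal to $g$, however rough it is. See B.4.

**Lemma 4.3.** Fix $A$ with $k$ orthonormal rows. With probability $0.95$ over $G$, every measurable $g_1:\mathbb R^k\to[-1,1]$ satisfies
$$\big|\mathbb E_{\mathbb S}[F(Gz)g_1(AGz)]-\langle F,g_1\circ A\rangle\big|\le\varepsilon .$$

**Lemma 4.4.** Fix $g=g_0\circ A\in\mathcal J$ and put $B=AG$. With probability $0.95$, Algorithm 1 uses $\mathrm{poly}(m)$ queries and returns $V$ with $\dim V\le d_1$, and the function $g_1=g_0*N(0,\tau_*^2BP_{V^\perp}B^\top)$ satisfies $\langle F,g_1\circ A\rangle\ge\langle F,g\rangle-O(\varepsilon)$.

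*Proof Sketch.* The measured matrix bounds the Fourier mass of $\mathbb E[F\mid Ax]$ destroyed by each doubling. See B.6.

**Lemma 4.5.** With probability $0.8$, the function $h$ in Algorithm 4 satisfies $|\rho(h)-\rho(F)|=O(\varepsilon)$.

**Lemma 4.6.** Let $\varphi:\mathbb R^D\to[-1,1]$ be $L$-Lipschitz. With probability $0.99$, Algorithm 3 uses $(D\Lambda/\varepsilon)^{O(D^3)}$ queries and lists at most that many subspaces $W$, with $|\max_W\rho(\varphi_W)-\rho(\varphi)|=O(\varepsilon)$.

*Proof Sketch.* Gaussian Fourier multipliers have bounded pseudo-dimension, so every level is small. Some branch keeps its correlation with an optimal junta. See B.8.

**Lemma 4.7.** For $\psi:\mathbb R^k\to[-1,1]$, one can estimate $\rho(\psi)$ within $O(\varepsilon)$, with probability $1-\beta$, from $(k/\varepsilon)^{O(k)}\log(2/\beta)$ queries.

**Theorem 4.8.** There is an absolute constant $C$ such that the following holds for all $n\ge k\ge1$, $\varepsilon\in(0,1/2)$ and $s\ge(Ck/\varepsilon)^3$. For every $f:\mathbb R^n\to\{\pm1\}$, one can estimate $\mathrm{dist}_{k,s}(f)$ within $\varepsilon$, with probability at least $2/3$, using
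$$(\log s)^{\mathrm{poly}(k/\varepsilon)}$$
adaptive queries.

*Proof.* Run Algorithm 4 with a small constant multiple of $\varepsilon$. In Lemma 4.7, take $\beta$ to be $0.01$ divided by the list size. Propositions 2.3 and 2.4(2), with Lemmas 4.5, 4.1, 4.6 and 4.7, give the accuracy with probability at least $0.77$. The query count is $(k\Lambda/\varepsilon)^{O(D^3)}$, which has the stated form because $\Lambda\ge2$. ∎

For smaller $s$, the bound of De et al. (2021) is already $2^{\mathrm{poly}(k/\varepsilon)}$.

**Corollary 4.9.** Under the same conditions, $s^{O(k)}$ non-adaptive queries suffice.

## 5 DISCUSSION AND CONCLUSION

For fixed $k$ and $\varepsilon$, fully tolerant testing of linear juntas takes polylogarithmically many queries in the surface area. Our bound is also at most $2^{\mathrm{poly}(k/\varepsilon)}s^c$ for every fixed $c>0$. For $k=1$ and small constant $\varepsilon$, the known lower bounds now give adaptive complexity $(\log s)^{\Theta(1)}$ and non-adaptive complexity $s^{\Theta(1)}$.

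We bound queries only, and we assume that real query points can be specified exactly. The exponent of $\log s$ depends on $k$ and $\varepsilon$ solely because of Algorithm 3. Whether it can be made an absolute constant remains open.

## A Notation and supporting facts

Constants in $O(\cdot)$ are absolute. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Subspaces are compared through the operator norm distance between their projections.

A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $(k\Lambda/\varepsilon)^{O(1)}m^{-\Omega(1)}$. For a random quantity this refers to its $L^2$ norm. Polynomial factors in $k\Lambda/\varepsilon$ preserve negligibility. The constant $C_0$ is chosen last, so that all negligible errors are absorbed.

**(F1) Bessel's inequality.** $|\mathbb E[\zeta\phi(\zeta)]|^2\le\mathbb E\phi^2$ and $\|\mathbb E[(\zeta\zeta^\top-I)\phi(\zeta)]\|_F^2\le2\mathbb E\phi^2$.

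**(F2) Nearby Gaussians.** If $\|C-I\|\le1/2$, the total variation and Hellinger distances between $N(b,C)$ and $\gamma$ are $O(|b|+\|C-I\|_F)$. A $d\times m$ matrix $B$ with independent $N(0,1/m)$ entries has $\mathbb E\|BB^\top-I\|_F^2=O(d^2/m)$.

**(F3) The sphere.** Let $d=\dim V\le\sqrt m/4$. The $V$-marginal of the uniform law on $\mathbb S$ is within $O(d/m)$ of $\gamma$ in total variation (Diaconis and Freedman, 1987). By rotation invariance in $V^\perp$, the law of $\pi_V(\zeta)$ is equally close to uniform.

Call $z$ *typical* if $|P_Vz|^2\le\sqrt m$ and $|\lambda-1|\le m^{-1/4}$ in Definition 2.6. If $\Sigma\preceq I$ is the identity on $V^\perp$, then $\Sigma^{1/2}\zeta$ is typical with probability $1-O((d+1)/\sqrt m)$, by the Markov and Chebyshev inequalities.

Restricted to typical $\zeta$, the law of $\pi_V(\zeta)$ is at most $O(1)$ times the uniform law. Indeed, the ratio of the two marginal densities at radius $r$ is proportional to $(1-r^2/m)^{(m-d-2)/2}e^{r^2/2}$. This varies by a bounded factor on $r^2\le\sqrt m$, where both laws have mass at least $1/2$.

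**(F4) Hanson–Wright** (Rudelson and Vershynin, 2013). With probability at least $1-2e^{-u}$, we have $|\zeta^\top H\zeta-\operatorname{tr}H|=O(\|H\|_F\sqrt u+\|H\|u)$.

**(F5) Packing** (Haussler, 1995). In a $[0,1]$-valued class of pseudo-dimension $p$, a set that is $a$-separated in $L^1$ of a probability measure has at most $e(p+1)(2e/a)^p$ members.

**(F6) Shapley–Folkman** (Starr, 1969). For finitely many sets $K_i\subset\mathbb R^2$, each point of $\sum_i\mathrm{conv}K_i$ equals $\sum_iv_i$ with $v_i\in\mathrm{conv}K_i$, and with $v_i\in K_i$ for all but two indices.

**(F7) The grid.** Partition $\mathbb R^k$ into cubes of side $\ell=k/(\varepsilon s)$. The grid hyperplanes have total Gaussian area at most $k(1/\ell+1)=O(\varepsilon s)$. Call a cube *inner* if it meets the ball of radius $R$. The other cubes have total mass at most $\varepsilon$. Since $s\ge(k/\varepsilon)^3$, every cube has mass at most $\varepsilon$, and $\gamma$ varies by a factor $1+O(\varepsilon)$ on each inner cube.

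## B Proofs

### B.1 Proof of Proposition 2.4

For (1), $T_S(g_0\circ A)$ depends only on $ASx$, and $\nabla T_Sg=S\,T_S\nabla g$.

For (2), Gaussian integration by parts and (F1) give $|\nabla T_{\cos\theta\,I}F|\le\cot\theta\le1/\theta$. Along the path $x\cos\theta+\zeta\sin\theta$, position and velocity are independent standard Gaussians. Hence $\|g-T_{\cos\theta\,I}g\|_1\le\theta\,\mathcal V(g)$, as in Pisier (1986). Now use self-adjointness.

For (3), divide $g$ by $1+O(\varepsilon)$.

For (4), multiply the link by a 1-Lipschitz cutoff that equals one up to radius $R-1$ and vanishes beyond $R$. This costs at most $\varepsilon$ in $L^1$ and adds at most $1\le\varepsilon s$ to $\mathcal V$. Rescale as in (3). On the ball of radius $R$, the density of $N(0,C)$ is at most $e^{O((R^2+k)\|C-I\|)}=1+O(\varepsilon)$ times $\gamma$. ∎

### B.2 Proof of Proposition 2.3

Take a Boolean junta with positive set $K$ and surface area at most $s$. The functions $g_r=1-2\min\{1,\mathrm{dist}(\cdot,K)/r\}$ have $\mathcal V(g_r)\le2\gamma(K_r\setminus K)/r$. Along a suitable sequence $r\to0$, they converge to the junta in $L^1$ and satisfy $\mathcal V(g_r)\le2s+o(1)$. Thus $\rho(f)\ge1-2\,\mathrm{dist}_{k,s}(f)$.

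Conversely, take a compact $g=g_0\circ A\in\mathcal J$ that is optimal up to $O(\varepsilon)$, and let $E$ be the row space of $A$. Mollify and rescale so that $g_0$ is smooth and $\mathcal V(g)\le2s(1-C'\varepsilon)$, with $C'$ a large constant. For an inner cube $\Delta$ and a regular value $t$ of $g_0$, put
$$v_\Delta(t)=\Big(\int_\Delta f_E\,\mathrm{sign}(g_0-t)\,d\gamma,\ \ \text{Gaussian area of }\{g_0=t\}\cap\bar\Delta\Big).$$
Average over uniform $t\in[-1,1]$ and sum over $\Delta$. The first coordinate is $\langle f,g\rangle\pm\varepsilon$. By the coarea formula, the second is at most $s(1-C'\varepsilon)$.

By (F6), the same sum is attained with a single threshold $t_\Delta$ in all but two cubes. Use $\mathrm{sign}(g_0-t_\Delta)$ on the cubes with a single threshold and $-1$ elsewhere. This loses $O(\varepsilon)$ in correlation. Its surface area is at most $s(1-C'\varepsilon)$ plus twice the area of the grid, hence at most $s$. ∎

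### B.3 Proof of Lemma 4.1

For a $C$-pair, Gaussian interpolation states that the derivative of $\mathbb E[h(X)g(X')]$ with respect to $C$, in a symmetric direction $C'$, is
$$-\mathbb E\big\langle\mathbb E[\nabla h(X)\mid X_0],\ C'\,\mathbb E[\nabla g(X')\mid X_0]\big\rangle.\tag{1}$$
So $\Phi(C)=\frac12\mathbb E(h(X)-h(X'))^2\in[0,1]$ has gradient $J(C)\succeq0$, and $\Phi(\delta\Sigma)\le\delta L^2$. Applying (1) to directional derivatives of $h$ shows that $J$ is decreasing in the semidefinite order. Consequently
$$\Phi(C+C')\le\Phi(C)+\operatorname{tr}(C'J(C))\qquad\text{if }C'\succeq0\text{ or }C'\preceq0.$$
Also $\operatorname{tr}M(\Sigma)=\Phi(\Sigma/2)-\Phi(\delta\Sigma)\le1$.

*Termination.* Both updates preserve $0\prec\Sigma\preceq I$. For step 3 this follows from $\Sigma+\Sigma P_U\preceq I$. Consider the nonnegative potential
$$\int_\delta^{1/2}\Phi(t\Sigma)\frac{dt}t-4\eta\log_2\det\Sigma,$$
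which starts at $O(\Lambda)$. Step 2 lowers the integral by at least $5\eta$ and halves the determinant. Step 3 raises the integral by at most $3\eta$ and doubles the determinant. Each update therefore lowers the potential by at least $\eta$. At termination, $M\preceq12\eta I$ and $v^\top Mv\ge\eta$ for unit $v\in U$. The trace bound gives $\dim U\le1/\eta$.

*Queries.* Integration by parts gives $C^{1/2}J(C)C^{1/2}=\mathbb E[h(X)h(X')\zeta\zeta'^\top]$. Sampling $\log t$ uniformly yields a two-query unbiased estimate of $M$ with second moment $O(\Lambda^2d^2)$ in Frobenius norm. Chebyshev's inequality and a union bound over the updates give the query count.

*Correlation.* Let $g\in\mathcal J$. The vectors $\Sigma^{1/2}\nabla g$ lie in a fixed subspace of dimension at most $k$, with projection $P$. Integrate (1) along $t\Sigma$ for $t\in[\delta,1/2]$. Cauchy–Schwarz and the trace bound for $g$ give, with $S=I-\Sigma/2$,
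$$|\langle h,g\rangle-\langle h,T_Sg\rangle|\le\sqrt{2\delta}\,L+\sqrt{\operatorname{tr}(PM)}=O(\varepsilon^2).$$
Since $T_Sg\in\mathcal J$, we may iterate $r=\lceil4\log(1/\varepsilon)\rceil$ times, at total cost $O(\varepsilon)$. On $U^\perp$ we have $S\preceq\frac34I$. The Hermite expansion in an eigenbasis of $S$ gives $\|T_S^rg-(T_S^rg)_U\|_2\le(3/4)^r\le\varepsilon$. Thus $\rho(h_U)\ge\rho(h)-O(\varepsilon)$, and Proposition 2.4(1) completes the proof. ∎

### B.4 Proof of Lemma 4.2

**Step 1: a balanced semigroup.** For the analysis only, run Algorithm 2 on $F$ with exact matrices and $\eta=(\varepsilon/(k\Lambda^2))^4$. Updates have rank one, so $Z=\mathrm{range}(I-\Sigma)$ has dimension $d=O(\Lambda/\eta)$. Subscripts $Z$ and $\perp$ denote blocks with respect to $Z\oplus Z^\perp$.

The semigroup $Q_t=T_{\exp(-t\Sigma)}$ has generator $\mathcal Lu=\operatorname{tr}(\Sigma\nabla^2u)-\langle\Sigma x,\nabla u\rangle$. Put $t_1=4\delta$, $t_2=\log(1/\varepsilon)\le\Lambda$ and $F^*=(Q_{t_2}F)_Z$. The Hermite expansion gives
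$$\|F-Q_{t_1}F\|_2\le\sqrt{t_1}L\le\varepsilon,\qquad\|Q_{t_2}F-F^*\|_2\le\varepsilon.\tag{2}$$

Fix $t\in[t_1,t_2]$ and set
$$u=Q_tF,\qquad b=t\Sigma^{1/2}\nabla u,\qquad H=t\Sigma^{1/2}\nabla^2u\,\Sigma^{1/2}.$$
We claim that
$$|b|\le\sqrt t,\qquad\|H\|_F\le1,\qquad\|\mathbb E_\gamma bb^\top\|+\|\mathbb E_\gamma H^2\|=O(\Lambda^2\eta).\tag{3}$$
The pointwise bounds follow from integration by parts, (F1) and $e^{2t\Sigma}-I\succeq2t\Sigma$.

For the last bound, put $t'=\min(t,1)/2$. Monotonicity of $J$ gives $\Sigma^{1/2}J(t'\Sigma)\Sigma^{1/2}\preceq(24\eta/t')I$. We also have $I-e^{-t\Sigma}\succeq t'\Sigma$ and $\nabla Q_t=e^{-t\Sigma}Q_t\nabla$. Hence $\|\langle v,\Sigma^{1/2}\nabla Q_{t/2}F\rangle\|_2^2\le24\eta/t'$ whenever $|v|\le1$. Apply $Q_{t/2}$ once more. It is a contraction and satisfies $t\,\mathbb E|\Sigma^{1/2}\nabla Q_{t/2}\phi|^2\le\|\phi\|_2^2$. This proves (3).

Next, write
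$$t\mathcal Lu=\operatorname{tr}H_{ZZ}-\langle b_Z,\Sigma_Z^{1/2}x_Z\rangle+\chi,\qquad\chi=\operatorname{tr}H_{\perp\perp}-\langle b_\perp,x_\perp\rangle.\tag{4}$$
For fixed $x_Z$, the function $\chi$ arises from a function bounded by one by multiplying its degree-$j$ Hermite part by $-tje^{-tj}$. So $\mathbb E[\chi^2\mid x_Z]\le1$.

Condition on the block $B=G_Z$, and assume that $\|BB^\top-I\|_F$ is negligible. This holds with probability $0.99$. The block $G_\perp$ remains Gaussian. In Steps 2–4 we prove
$$\mathbb E_{G_\perp}\sup_g\big|\mathbb E_{\mathbb S}[g(z)\,t\mathcal Lu(Gz)]\big|=O(\varepsilon/\Lambda),\tag{5}$$
where $g$ ranges over all $k$-index functions with $|g|\le1$.

**Step 2: rotations that fix $g$.** Choose orthonormal coordinates on $\mathbb R^m$ in which $B=(B_0,0)$, with $B_0=(BB^\top)^{1/2}$. Split $z=z_Z+z_0$ accordingly. Define
$$N=\mathrm{diag}(B_0^{-1}\Sigma_Z^{1/2},I),\qquad\Gamma=\Sigma^{-1/2}GN,\qquad y=N^\top z=y_Z+z_0,\qquad x=Gz.$$
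Then $\|N\|\le2$, $\Gamma e=(e_Z,G_\perp Ne)$ and $y_Z=\Sigma_Z^{1/2}B_0^{-2}x_Z$. Moreover, $N$ maps $y^\perp$ onto $z^\perp$. From now on $b$ and $H$ are evaluated at $x$.

Suppose $g$ depends on the $k$-dimensional subspace $W$. Let $P$ project onto $N^\top W$, and put $\Pi=I-P$. For an orthonormal basis $(e_i)$ of the range of $\Pi$, let $X_{ij}=N(e_ie_j^\top-e_je_i^\top)N^\top$. These skew-symmetric matrices annihilate $W$. The rotations $e^{\theta X_{ij}}$ therefore preserve both $g$ and the uniform law. Hence $\mathbb E_{\mathbb S}[g\mathcal D]=0$, where
$$\mathcal D(z)=\frac t{2m}\sum_{i,j}\frac{d^2}{d\theta^2}u(Ge^{\theta X_{ij}}z)\Big|_{\theta=0}.$$
With $K=N\Pi N^\top$, direct summation gives
$$\tfrac12\sum_{i,j}(X_{ij}z)(X_{ij}z)^\top=\langle z,Kz\rangle K-Kzz^\top K,\qquad\tfrac12\sum_{i,j}X_{ij}^2z=K^2z-(\operatorname{tr}K)Kz.$$
Let $\Pi_y$ project onto $\mathrm{range}(\Pi)\cap y^\perp$. The chain rule yields $\mathcal D=\alpha\operatorname{tr}(\Gamma^\top H\Gamma\Pi_y)+\langle b,\Gamma w_0\rangle$, where
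$$\alpha=\frac{|\Pi y|^2}m,\qquad w_0=\frac{\Pi N^\top N\Pi y-(\operatorname{tr}K)\Pi y}m.$$

We now separate the radial derivative, whose size may depend on $n$. Put $\kappa=-\langle w_0,y\rangle=\alpha\operatorname{tr}(N^\top N\Pi_y)$. Then $w=w_0+\kappa z_0/|z_0|^2$ is orthogonal to $y$. Let $P_y$ project onto $y^\perp$, and define
$$\beta=\frac{\langle b,\Gamma z_0\rangle}{|z_0|^2},\qquad\hat H=P_y(\Gamma^\top H\Gamma-\beta N^\top N)P_y,\qquad\hat b=P_y\Gamma^\top b.$$
These three quantities do not depend on $W$, and
$$\mathcal D=\alpha\operatorname{tr}(\hat H\Pi_y)+\langle\hat b,w\rangle.$$

We have $|\Pi y|^2=m-|z_Z|^2+|y_Z|^2-|Py|^2$. Both $\operatorname{tr}K$ and $\operatorname{tr}(N^\top N\Pi_y)$ equal $m+O(d+k)$. So $\alpha$, $\operatorname{tr}K/m$ and $\kappa/|z_0|^2$ all equal $1+O((d+k)/m)$ in $L^2(\mathbb S)$. Since $|y|=O(\sqrt m)$, it follows that $w=-y_Z+Py+\mathrm{negl}$.

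The matrix $P_y-\Pi_y$ projects onto $P_y\,\mathrm{range}(P)$. It differs from $P$ by $O(\sqrt k|Py|/|y|)$ in Frobenius norm, which is negligible. Therefore
$$\mathcal D=\big(\operatorname{tr}\hat H-\langle\hat b,y_Z\rangle\big)-\operatorname{tr}(\hat HP)+\langle\hat b,Py\rangle+\mathrm{err},\tag{6}$$
where, uniformly in $W$,
$$\mathbb E_{\mathbb S}|\mathrm{err}|\le\mathrm{negl}\cdot\Big(\mathbb E_{\mathbb S}\big[(\operatorname{tr}\hat H)^2+\|\hat H\|_F^2+|\hat b|^2\big]\Big)^{1/2}.$$

**Step 3: the terms independent of $W$.** Fix $z$. On $z^\perp$, the matrix $G_\perp$ agrees with a matrix $\Xi$ of independent $N(0,1/m)$ entries that is independent of $x$. Put
$$\Gamma_0e=(e_Z,\Xi Ne),\qquad\mathcal I(H)=\Gamma_0^\top H\Gamma_0-\frac{\operatorname{tr}H_{\perp\perp}}mN^\top N.$$
The vector $z_0/|z_0|^2-z/m$ is orthogonal to $z$ and has squared length $|z_Z|^2/(m|z_0|^2)$. Hence $m\beta=\langle b_\perp,x_\perp\rangle+\mathrm{negl}$, where norms now average over $z$ and $G_\perp$. It follows that
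$$\hat H=P_y\Big(\mathcal I(H)+\frac{\chi+\mathrm{negl}}mN^\top N\Big)P_y,\qquad\hat b=P_y\Gamma_0^\top b.\tag{7}$$

The matrix $\mathcal I(H)$ is the sum of three parts: the block $H_{ZZ}$, the block $H_{Z\perp}\Xi N$ with its transpose, and $N^\top\Omega N$. Here $\Omega=\Xi^\top H_{\perp\perp}\Xi-(\operatorname{tr}H_{\perp\perp}/m)I$. The entries of $\Omega$ on and above the diagonal are centred and uncorrelated, with variance at most $2/m^2$. Given $z$ and $x$, we thus have, for fixed unit $v$,
$$\mathbb E\|\mathcal I(H)\|_F^2=O(1),\qquad\operatorname{Var}\operatorname{tr}(P_y\mathcal I(H))=O(1/m),\qquad\mathbb E|\mathcal I(H)v|^2=O(|v_Z|^2+1/m).\tag{8}$$
Likewise $\mathbb E|\Gamma_0^\top b|^2=O(t)$, and $\langle\Gamma_0^\top b,v\rangle$ has mean $\langle b_Z,v_Z\rangle$ and variance $O(t/m)$.

Since $|y_Z|/|y|$ is negligible, these bounds give
$$\operatorname{tr}\hat H=\operatorname{tr}H_{ZZ}+\chi+\mathrm{negl},\qquad\langle\hat b,y_Z\rangle=\langle b_Z,\Sigma_Z^{1/2}x_Z\rangle+\mathrm{negl}.$$
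By (4), the first bracket in (6) is $t\mathcal Lu(x)+\mathrm{negl}$. The same bounds show that $\mathbb E_{G_\perp}\sup_W\mathbb E_{\mathbb S}|\mathrm{err}|$ is negligible.

**Step 4: the terms depending on $W$.** Draw $r=\lceil1/\eta\rceil$ independent points $z_1,\dots,z_r\in\mathbb S$, and index the corresponding quantities by $i$. Let $P_*$ project onto $\{y_1,\dots,y_r\}^\perp$. The vectors $y_i/\sqrt m$ are orthonormal up to negligible error and have negligible $Z$-components. So the $Z$-rows of $I-P_*$ have negligible Frobenius norm. By Step 3, compressing $\hat H_i$ and $\hat b_i$ by $P_*$ changes them negligibly.

On $\{z_1,\dots,z_r\}^\perp$, we may use one matrix $\Xi$ that is independent of all the $x_i$. With this choice, (7) gives
$$\hat H_i=P_*\mathcal I(H_i)P_*+\mathrm{negl},\qquad\hat b_i=P_*\Gamma_0^\top b_i+\mathrm{negl}.$$

For a fixed symmetric $H'$ and $a\ge1$, (F4) and a $1/4$-net of the unit sphere show that
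$$\|\mathcal I(H')\|=O\big(a(\|H'\|+\|H'\|_F/\sqrt m)\big)$$
except with probability $e^{-am}$. Apply this to the $2^r$ matrices $H'=\frac1r\sum_i\pm H_i$, noting that $r\le m$. Each has $\|H'\|_F\le1$ and $\|H'\|\le\|\frac1r\sum_iH_i^2\|^{1/2}$. A supremum of means is at most the expected supremum of empirical means, so
$$\mathbb E\sup_{|e|=1}\mathbb E_{\mathbb S}|e^\top\hat He|\le O(1)\,\mathbb E\Big\|\frac1r\sum_iH_i^2\Big\|_F^{1/2}+\mathrm{negl}.$$
On the span of the $b_i$, the map $\Gamma_0^\top$ has expected norm $O(1)$. In the same way,
$$\mathbb E\sup_{|e|=1}\big(\mathbb E_{\mathbb S}\langle\hat b,e\rangle^2\big)^{1/2}\le O(1)\,\mathbb E\Big\|\frac1r\sum_ib_ib_i^\top\Big\|_F^{1/2}+\mathrm{negl}.$$

For $i\ne j$, the Gaussians $x_{i,\perp}$ and $x_{j,\perp}$ have correlation $\langle z_i,z_j\rangle/m$. By the Hermite expansion, making them independent changes $\mathbb E\operatorname{tr}(H_i^2H_j^2)$ by at most the absolute value of this correlation. The components $x_{i,Z}$ are independent and negligibly far from Gaussian in total variation. Using (3),
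$$\mathbb E\Big\|\frac1r\sum_iH_i^2\Big\|_F^2\le\frac1r+\|\mathbb E_\gamma H^2\|\operatorname{tr}(\mathbb E_\gamma H^2)+\mathrm{negl}=O(\Lambda^2\eta).$$
The same argument gives $O(\Lambda^3\eta)$ for $b_ib_i^\top$. Both expected suprema are therefore $O(\Lambda\eta^{1/4})$.

Expand $P$ in an orthonormal basis and use $\mathbb E_{\mathbb S}\langle y,e\rangle^2\le4$. The two terms of (6) that contain $P$ contribute $O(k\Lambda\eta^{1/4})=O(\varepsilon/\Lambda)$. This proves (5).

**Step 5: conclusion.** Integrate (5) against $dt/t$ over $[t_1,t_2]$. Combine this with (2), using that $Gz\sim\gamma$ for every $z\in\mathbb S$. By Markov's inequality, with probability $0.95$ every $g\in\mathcal J$ satisfies
$$\mathbb E_{\mathbb S}[F(Gz)g(z)]\le\mathbb E_{\mathbb S}[F^*(B_0z_Z)g(z)]+O(\varepsilon).$$
The integrand on the right depends on at most $d+k$ linear forms, so by (F3) we may take $z$ Gaussian. Replace $g$ by its conditional expectation given $z_Z$, and then by a nearby compact member $g'\in\mathcal J$. By (F2), the right side becomes $\langle F^*,g'\circ B_0^{-1}\rangle+O(\varepsilon)$. Proposition 2.4 bounds this by $\rho(F^*)+O(\varepsilon)\le\rho(F)+O(\varepsilon)$. ∎

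### B.5 Proof of Lemma 4.3

Write $x=(Ax,x_\perp)$ and $B=AG$. Put $\bar F(p)=\mathbb EF(p,x_\perp)$ and $F'=F-\bar F\circ A$. Let $z,z'$ be uniform on $\mathbb S$, with $Bz=Bz'$ and conditionally independent given this value. For every $g_1$, Cauchy–Schwarz gives
$$\big(\mathbb E_{\mathbb S}[F'(Gz)g_1(Bz)]\big)^2\le\mathbb E_{z,z'}[F'(Gz)F'(Gz')].$$
Each $F'(p,\cdot)$ has mean zero and variance at most one. The expectation of the right side over $G_\perp$ is thus at most $\mathbb E|\langle z,z'\rangle|/m=O(k/m+m^{-1/2})$.

By (F2) and (F3), with probability $0.99$ the law of $Bz$ is negligibly far from $\gamma$. Markov's inequality finishes the proof. ∎

### B.6 Proof of Lemma 4.4

Two queries with a common $x$ give an unbiased estimate of $\mathbb E[aa^\top]$ with second moment at most $m^2$. So $\mathrm{poly}(m)$ queries make all estimates accurate with probability $0.99$. By (F1), $\operatorname{tr}\mathbb E[aa^\top]\le1$. Hence each $\Pi$ has rank at most $1/\eta_1$, and throughout the algorithm $\dim V\le d_1$ and $\det\Sigma\ge2^{-d_1}$.

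Keep the notation of B.5 and assume $\|B\|\le2$, which holds with probability $0.99$. Let $q=\bar F\sqrt\gamma$, and let $\mu$ be the measure with density $|\hat q|^2$, using the unitary Fourier transform. Its total mass is at most one. At a given round, put $\omega=\tau\Sigma^{1/2}B^\top\xi$ and call
$$\int(1-e^{-|\omega|^2})\,d\mu(\xi)$$
the *lost mass*. It is initially $O(\varepsilon^2)$, because $\|\nabla q\|_2\le L+\sqrt k$.

A round replaces $|\omega|^2$ by $|\omega|^2+|(I-\Pi)\omega|^2$. The vectors $(I-\Pi)\omega$ span a subspace of dimension at most $k$, with projection $P\preceq I-\Pi$. So the lost mass grows by at most
$$\int|P\omega|^2e^{-|\omega|^2}d\mu,\qquad\text{while}\qquad\mathbb E|Pa|^2\le3k\eta_1.\tag{9}$$
We now compare these two quantities.

*A bound that is uniform over the algorithm's choices.* Put $c=\sqrt{1-\tau^2}$ and
$$\tilde F(p,y)=\mathbb EF(p,cx_\perp+\tau y),\qquad\Theta(y)=\|\tilde F(\cdot,y)-\bar F\|_{L^2(\gamma)}.$$
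The function $\Theta$ is $2\tau$-Lipschitz by (F1), and $\mathbb E_\gamma\Theta^2\le\tau^2$ by the Hermite expansion. Gaussian concentration gives $\mathbb E_\gamma\exp(\Theta^2/(C'\tau^2))\le2$ for an absolute constant $C'$. With probability $0.99$ over $G$, for all $T$ values of $\tau$,
$$\mathbb E_{\mathbb S}\exp\big(\Theta(G_\perp z)^2/(C'\tau^2)\big)\le200T.$$

Now let $z=\pi_V(\Sigma^{1/2}\zeta)$. The density of $N(0,\Sigma)$ is at most $2^{d_1/2}\gamma$. By (F3), the law of $z$ on the typical event is at most $O(2^{d_1/2})$ times the uniform law. Integrating the tail gives
$$\mathbb E_\zeta\Theta(G_\perp z)^2=O(\tau^2d_1)+\mathrm{negl}=O(\eta_1),$$
however $\Sigma$ depends on $G$.

*Passing to Fourier space.* Let $\gamma_c$ be the density of $N(0,c^2I_k)$. Define
$$\phi_1(v,\zeta)=\tilde F(v+\tau Bz,G_\perp z)\sqrt{\gamma_c(v)},\qquad\phi_2(v,\zeta)=q(v+\tau Bz).$$
Jensen's inequality over $x_\perp$ gives $\int|P\,\mathbb E_\zeta[\zeta\phi_1]|^2dv\le\mathbb E|Pa|^2$. The bound on $\Theta$ and the Hellinger bound in (F2) give
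$$\mathbb E_\zeta\int(\phi_1-\phi_2)^2dv=O(\eta_1+\tau^2k)+\mathrm{negl}=O(\eta_1).$$
By (F1) and Plancherel's theorem,
$$\int\big|P\,\mathbb E_\zeta[\zeta e^{i\tau\langle B^\top\xi,z\rangle}]\big|^2d\mu=O(k\eta_1).$$

On the typical event, $\tau\langle B^\top\xi,z\rangle=\langle\omega,\zeta\rangle+(\lambda-1)\langle\omega,P_{V^\perp}\zeta\rangle$. By (F1) and (F3), the inner expectation is within squared distance $\nu(1+|\omega|^2)$ of $i\omega e^{-|\omega|^2/2}$, for a negligible number $\nu$. Use this where $|\omega|^2\le\nu^{-1/2}$. Elsewhere $|\omega|^2e^{-|\omega|^2}\le\sqrt\nu$. So the integral in (9) is $O(k\eta_1)=O(\varepsilon^2/T)$.

*Conclusion.* After $T$ rounds the lost mass is $O(\varepsilon^2)$, with $\tau=\tau_*$ and $\Sigma\succeq P_{V^\perp}$. For $C=\tau_*^2BP_{V^\perp}B^\top$, this gives $\|q*N(0,C)-q\|_2=O(\varepsilon)$. Finally, with $w\sim N(0,C)$, (F2) gives
$$\langle\bar F,g_1\rangle=\mathbb E_w\int g_0(p)\,q(p+w)\sqrt{\gamma(p+w)}\,dp=\int g_0\sqrt\gamma\,\big(q*N(0,C)\big)+O(\tau_*\sqrt k).$$
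The right side equals $\langle\bar F,g_0\rangle+O(\varepsilon)$. ∎

### B.7 Proof of Lemma 4.5

Let $g$ be $k$-index on $\mathbb R^m$, bounded by one, and $L'$-Lipschitz along $V^\perp$, where $L'=\mathrm{poly}(k\Lambda/\varepsilon)$. For $v\in V^\perp$ we have $|g(z+v)-g(z)|\le L'|Pv|$, with $P$ a projection of rank at most $k$. By (F3), $\mathbb E|g(\pi_V\zeta)-g(\zeta)|$ is negligible. Hence
$$\langle h_0,g\rangle=\mathbb E_{\mathbb S}[F(Gz)g(z)]+\mathrm{negl}.\tag{10}$$
By Proposition 2.4(2), it suffices to prove the lemma for $h_1=T_{S_V}h_0$.

*Upper bound.* For $g\in\mathcal J$, the function $T_{S_V}g$ lies in $\mathcal J$ and is $\sqrt k/(\varepsilon\tau_*)$-Lipschitz along $V^\perp$. Equation (10) and Lemma 4.2 give $\langle h_1,g\rangle\le\rho(F)+O(\varepsilon)$.

*Lower bound.* Before drawing $G$, fix a compact $g_0\circ A\in\mathcal J$ that is optimal for $F$ up to $O(\varepsilon)$. Take $g_1$ from Lemma 4.4 and put
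$$g_2(z)=g_1(Bz)=\mathbb E\,g_0\big(B(z+\tau_*P_{V^\perp}\zeta)\big).$$
This function is $1/\tau_*$-Lipschitz along $V^\perp$, so $\|T_{S_V}g_2-g_2\|_1=O(\varepsilon)$. With probability $0.99$, $BB^\top-I$ is negligible, and Proposition 2.4(4) then gives $\mathcal V(g_2)\le2s(1+O(\varepsilon))$. By (10) and Lemmas 4.3 and 4.4,
$$\rho(h_1)\ge\langle h_0,g_2\rangle-O(\varepsilon)\ge\langle F,g_1\circ A\rangle-O(\varepsilon)\ge\rho(F)-O(\varepsilon).$$
The failure probabilities sum to at most $0.16$. ∎

### B.8 Proof of Lemma 4.6

*Size.* The Lebesgue inner product of $q_K$ and $q_{K'}$ is $\mathbb E[\varphi(x)\varphi(x+w)\gamma(x+w)]$, where $x\sim\gamma$ and $w\sim N(0,K+K')$. Each distance can therefore be estimated with $O(\varepsilon_2^{-4})$ queries, times a logarithmic factor for the union bound.

The functions kept in one level are $\varepsilon_2$-separated in $L^2$. By Plancherel, their multipliers $e^{-\xi^\top K\xi/2}$ are $\varepsilon_2^2$-separated in $L^1$ of the measure $|\widehat{\varphi\gamma}|^2$, whose mass is at most one. These multipliers are a fixed monotone function of quadratic forms, so their pseudo-dimension is at most $D^2$. By (F5), a level has at most $\varepsilon_2^{-O(D^2)}=(D\Lambda/\varepsilon)^{O(D^3)}$ members. The nets have size $\varepsilon_1^{-O(D^2)}$, and both size claims follow.

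*Tracking an optimal junta.* At level $j$, every $K$ has $\det K=2^j\delta_1^{2D}$ and $\operatorname{tr}K\le D\delta_1^2+4\sigma^2j\le\varepsilon^2/k<1$. In particular, level $T'$ is empty.

Fix a compact $g\in\mathcal J$, optimal for $\varphi$ up to $O(\varepsilon)$, that depends on a $k$-dimensional subspace $E$. Put $g_K=g*N(0,K)$, and give $K$ the *score* $\int q_Kg=\langle\varphi,g_K\rangle$. Since $\int|\nabla(\varphi\gamma)|\le L+\sqrt D$, the initial score is $\langle\varphi,g\rangle-O(\varepsilon)$.

Write $|v|_K=|K^{-1/2}v|$. Suppose some $e\in E^\perp$ has $|e|_K=1$ and $|e|<\sigma$. Then $K+ee^\top$ has exactly the score of $K$. Rounding $K^{-1/2}e$ to the net gives a child whose score differs by $O(\varepsilon_1)$, by (F2).

Some kept child is within $3\varepsilon_2$ of this child in $L^2$. Apply Cauchy–Schwarz inside the ball of radius $\sqrt{D/\varepsilon_1}$ and Markov's inequality outside it. The two functions are then within $O(\varepsilon_1)$ in $L^1$, so their scores differ by $O(\varepsilon_1)$.

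This process must stop before level $T'$. It stops at a matrix $K$ with score at least $\rho(\varphi)-O(\varepsilon)$, and with $|e|_K\le|e|/\sigma$ for all $e\in E^\perp$.

*Extracting the subspace.* Choose $Y$ in the net within $\varepsilon_1$ of $K^{-1/2}E^\perp$, and let $W=(K^{1/2}Y)^\perp$. Each $w\in W^\perp$ can be written as $e+v$, with $e\in E^\perp$ and $|v|\le|v|_K\le\varepsilon_1|w|_K$. Then
$$|w|_K\le\frac{|w|+\varepsilon_1|w|_K}\sigma+\varepsilon_1|w|_K,$$
so $|w|_K\le2|w|/\sigma$.

The function $g_K$ is invariant along $E^\perp$ and 1-Lipschitz for $|\cdot|_K$. It is therefore $(2\varepsilon_1/\sigma)$-Lipschitz along $W^\perp$, and $\|g_K-(g_K)_W\|_1=O(\varepsilon)$. By Proposition 2.4(4), $\mathcal V(g_K)\le2s(1+O(\varepsilon))$. Hence $\rho(\varphi_W)\ge\rho(\varphi)-O(\varepsilon)$. By Proposition 2.4(1), every listed subspace satisfies $\rho(\varphi_W)\le\rho(\varphi)$. ∎

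### B.9 Proof of Lemma 4.7

On $\mathbb R^k$, the problem defining $\rho$ is convex, and $g=0$ is strictly feasible. Lagrange duality gives
$$\rho(\psi)=\min_{\lambda\ge0}\,\big(\lambda+\Psi(\lambda)\big),\qquad\Psi(\lambda)=\sup_{|g|\le1}\Big(\langle\psi,g\rangle-\frac{\lambda\mathcal V(g)}{2s}\Big),$$
where $g$ is Lipschitz. The function $\Psi$ is nonnegative and nonincreasing, and $\rho(\psi)\le1$. At a cost of $\varepsilon$, we may restrict $\lambda$ to positive multiples of $\varepsilon$ that are at most $2$.

For an inner cube $\Delta$ from (F7), define
$$\Psi_\Delta(\lambda)=\sup_{|g|\le1}\ \operatorname{avg}_\Delta\Big(\psi g-\frac{\lambda|\nabla g|}{2s}\Big)\in[0,1].$$
We claim that $\Psi(\lambda)=\sum_\Delta\gamma(\Delta)\Psi_\Delta(\lambda)\pm O(\varepsilon)$.

On any cube, only functions with average penalty at most one matter. For these, replacing the Gaussian weight by a constant costs $O(\varepsilon)\gamma(\Delta)$. Restricting a global $g$ to the cubes thus proves the upper bound.

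For the lower bound, glue near-maximizers on the inner cubes, using zero elsewhere. Multiply by a cutoff that falls linearly to zero within a tiny distance of the grid. This adds $O(\varepsilon s)$ to $\mathcal V$, and hence $O(\varepsilon)$ to the penalty. The claim follows.

To estimate $\Psi_\Delta$, split $\Delta$ into $(k/\varepsilon)^{O(k)}$ cubes of side at most $\varepsilon^2/(s\sqrt k)$. The relevant functions have $\operatorname{avg}_\Delta|\nabla g|\le2s/\varepsilon$. By the $L^1$ Poincaré inequality, they differ on average by $O(\varepsilon)$ from their means over the small cubes. Knowing the mean of $\psi$ within $\varepsilon$ on every small cube therefore determines $\Psi_\Delta(\lambda)$ within $O(\varepsilon)$.

Draw $O(\varepsilon^{-2}\log(2/(\varepsilon\beta)))$ cubes according to $\gamma$, assigning the value zero to those that are not inner. Estimate the required means in the others. Hoeffding's inequality and a union bound finish the proof. ∎

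### B.10 Proof of Corollary 4.9

Let $\mathcal G$ consist of the compact, $4L$-Lipschitz members of $\mathcal J$ on $\mathbb R^m$. By Lemma 4.2,
$$\sup_{g\in\mathcal G}\mathbb E_{\mathbb S}[F(Gz)g(z)]\le\rho(F)+O(\varepsilon).$$
For the matching lower bound, take a near-optimal member of $\mathcal J$ for $F$. Apply $T_\circ$ and cut off its link $g_0$ at radius $R-1/2$. If $AGG^\top A^\top-I$ is negligible, then $g_0(AGz)/(1+O(\varepsilon))$ lies in $\mathcal G$ by Proposition 2.4(4). Now apply Lemma 4.3.

Discretizing links and matrices gives a sup-norm $\varepsilon$-cover of $\mathcal G$ on $\mathbb S$ whose log-cardinality is
$$(LRk/\varepsilon)^{O(k)}+O\big(mk\log(Lm/\varepsilon)\big)=s^{O(k)}.$$
By Hoeffding's inequality, $s^{O(k)}$ independent uniform points of $\mathbb S$ estimate the supremum within $O(\varepsilon)$. These queries are non-adaptive. Propositions 2.3 and 2.4(2), with $\varepsilon$ rescaled by a constant, give the result. ∎
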